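# Protecting Every Window at Once: The Capacity of Personalized Local Differential Privacy on Infinite Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under personalized $w$-event local differential privacy (LDP), each user chooses one window length and one budget. We let each user choose a budget $\epsilon(w)$ for *every* window length $w$, and we determine the minimax error of continual frequency estimation. Each such profile has an explicit capacity $\kappa$. Over $d$ values, the optimal mean squared error is $\Theta(d/\sum_i\kappa_i)$ once $\sum_i\kappa_i\ge d^2$. The constants are universal, and the lower bound covers fully interactive protocols with stateful users. Two requirements per user already make every mechanism that adds up per-report budgets suboptimal by a factor $\sqrt W$, where $W$ is the longer window. We reach the optimum with randomized response whose coins are correlated through a speed-limited random walk. The capacity obeys a law of the iterated logarithm. Strengthening the requirement $(W,b)$ to $\epsilon(w)=b\sqrt{w/W}$ for all $w\le W$ multiplies the optimal error by $(2+o(1))\ln\ln W$ for small $b$ and large $W$. All guarantees are for pure LDP on infinite streams.

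**Index Terms**—local differential privacy, data stream, $w$-event privacy, minimax error, law of the iterated logarithm.

## I. Introduction

A stream of locations or sensor readings contains secrets of many durations: a stop, a trip, a working day. The standard guarantee for infinite streams, $w$-event privacy [1], bounds the privacy loss on windows of one chosen length. Ren et al. [2] brought it to the local model. Du et al. [3] observed that no single length suits everyone, and let each user pick her own pair $(w_i,\epsilon_i)$. But no single length suits all the secrets of one user either.

**Example 1.** Each of $n$ drivers allows a budget $b\le1$ over any $W$ slots. Population division asks each driver once every $W$ slots and has error $\Theta(dW/(nb^2))$. It spends the whole budget on one slot, so a single stop may be exposed as much as an entire day. Suppose the drivers also require a budget of $b/\sqrt W$ for each single slot. We show that every way of scheduling budgets then has error $\Omega(dW^{3/2}/(nb^2))$. Yet the optimal error is still $\Theta(dW/(nb^2))$.

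We study the general question behind this example: which combinations of window guarantees are possible at a given accuracy?

**Existing methods and limitations.** The mechanisms of [2], [3] randomize each report afresh and keep the sum of the budgets in each window below a limit. In [3] this rule is part of the problem statement. The rule is sufficient for privacy but not necessary. Correlated randomized response [4], [5] does better than summing, but it controls one total budget and not the budgets of the windows inside it. Advanced composition [6] applies to all windows, but it gives only approximate privacy and costs a factor $\ln(1/\delta)$ in variance.

**Challenges.**

*Challenge 1: overlapping windows.* One noise distribution must satisfy a worst-case likelihood-ratio bound on every window of every length, while each report stays informative.

*Challenge 2: a cost that no single window explains.* A lower bound that treats window lengths one at a time is not tight. Each scale removes a very small fraction of the information, and these losses must be accumulated.

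**Our approaches.** For Challenge 1, we tilt the noise by the endpoint of a random walk that is forbidden to move more than $\varphi(w)$ in any $w$ steps. The walk never amplifies a perturbation, which gives privacy. It rarely meets its limits, which gives accuracy. For Challenge 2, we show that bounded differences at $K$ scales reduce the variance of a function by a factor $(2-o(1))\ln K$ compared with one scale.

**Contributions.**

- We find the best error of budget accounting for all profiles with $\epsilon(1)\le1$ (Section IV).
- We give an online, non-interactive mechanism, Speed-Limited Randomized Response (SLRR), that protects all windows together (Section V).
- We determine the minimax error for arbitrary personalized profiles (Theorem VI.1) and the exact constant in the iterated-logarithm law (Theorem VI.2).
- We show that any fixed sequence of local randomizers can be given all-window protection without changing the distribution of any single report (Theorem VI.3).

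## II. Related Work

### A. Local Differential Privacy on Streaming Data

LDP-IDS [2] and PLDP-IDS [3] develop population division and bound its error from above. The constructions closest to ours are those of Bun, Nelson and Stemmer [4] and of Ohrimenko, Wirth and Wu [5]. They correlate $k$ randomized responses so that the total pure budget grows like $\sqrt k$. From them we take the idea of correlating the coins, and from [5] the idea of drawing the coins before the data arrive. Asoodeh [7] studies the benefit of dependence for private sampling, also under one total budget. Our subject is the joint feasibility of budgets on all windows.

### B. Personalized Differential Privacy

Personalized windows are studied in [8] with a trusted curator and in [3] without one. Guarantees at two granularities appear in work on per-attribute privacy [9] and on combined record-level and user-level privacy [10]. A window profile is an instance of metric privacy [11]. Table I compares the closest work.

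**Table I. Summary of related work.**

| Methods | Pure | Online | All window lengths | Optimal for every profile |
|---|---|---|---|---|
| Population division [2], [3] | ✓ | ✓ | only by summing | × |
| Advanced composition [6] | × | ✓ | ✓ | × |
| Composed randomizer [4] | ✓ | × | × | × |
| FutureRand [5] | ✓ | ✓ | × | × |
| This paper | ✓ | ✓ | ✓ | ✓ |

### C. Lower Bounds

For static data, optimal frequency estimation is well understood [12], and lower bounds for interactive protocols are given in [13], [14]. Lemma IV.1 follows the Fisher-information method of [14]. The additional ingredient here is Lemma VI.1, which is inspired by Khinchin's law of the iterated logarithm and proved by Lindeberg replacement. Gaussian comparison also appears in recent work on improving the Efron–Stein inequality [15].

## III. Problem Settings

Throughout, $c,C>0$ are universal constants that may change from line to line.

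### A. Data Streams

User $i\in[n]$ holds a stream $x_i=(x_{i,1},x_{i,2},\dots)$ over $[d]$, where $d\ge2$. A *window* is an interval of slots.

In each slot, the server and the users exchange finitely many messages from a countable alphabet, in an order that the server may choose adaptively. The server then publishes $\hat f_t$. A user's messages may depend on her stream so far, her private coins, and everything she has sent or received.

For a transcript $y$ of $T$ slots and $x\in[d]^T$, let $h_i(y,x)$ be the probability that user $i$, holding $x$, sends her messages in $y$ when given the server's messages in $y$. By the chain rule,
$$\Pr[y\mid x_1,\dots,x_n]=h_0(y)\prod_i h_i(y,x_i),\tag{1}$$
where $h_0$ does not depend on the data.

### B. Privacy Definitions

**Definition 1 (Window Profile).** A *profile* is a nondecreasing function $\epsilon:\{1,2,\dots\}\to(0,\infty]$ with $\epsilon(1)<\infty$. A nonnegative function $h$ on strings is *$\epsilon$-smooth* if $h(x)\le e^{\epsilon(w)}h(x')$ whenever $x,x'$ differ only inside a window of length $w$ with $\epsilon(w)<\infty$.

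A smooth function is either positive everywhere or identically zero.

**Definition 2 (Profile LDP).** A protocol is private for $(\epsilon_1,\dots,\epsilon_n)$ if $h_i(y,\cdot)$ is $\epsilon_i$-smooth for all $i$, $T$ and $y$.

A finite list of requirements $(w_j,b_j)$ corresponds to $\epsilon(w)=\min\{b_j:w_j\ge w\}$, with $\min\emptyset=\infty$. One requirement per user gives the privacy notion of [3].

**Definition 3 (Budget Accounting).** A protocol uses *budget accounting* if, for each $i$ and $y$, there are numbers $b_t\ge0$ with two properties. Changing $x_t$ alone changes $h_i(y,x)$ by a factor of at most $e^{b_t}$, and $\sum_{t\in I}b_t\le\epsilon_i(|I|)$ for every window $I$.

The $b_t$ may depend on $y$, so this covers the adaptive mechanisms of [2], [3].

### C. Problem Definition

As in Section IV of [3], requirements are public and unrelated to the data. Different users' streams are independent, and $x_{i,t}$ has an unknown distribution $f_t$ common to all users. The sequence $(f_t)$ and the dependence over time within a stream are arbitrary. The error of a protocol is
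$$\mathrm{AMSE}=\limsup_{T\to\infty}\ \sup\ \frac1T\sum_{t\le T}\mathbb E\|\hat f_t-f_t\|_2^2,$$
where the supremum is over all such laws. Its infimum over private protocols is $\mathrm{AMSE}^*$.

**Definition 4 (Capacity).** For a profile $\epsilon$, let $\Lambda=\min\{d,e^{\epsilon(1)}\}$ and
$$R=\inf_w\frac{\epsilon(w)}{w},\qquad M=\inf_S\ \frac1{\ln(e|S|)}\ \max_{w\in S}\frac{\epsilon(w)^2}{w},$$
where $S$ ranges over finite nonempty subsets of $\{1,2,4,8,\dots\}$. The *capacity* of $\epsilon$ is
$$\kappa(\epsilon)=\begin{cases}\min\{R,M\},&\epsilon(1)\le1,\\ \Lambda\min\{1,R/\ln\Lambda\},&\epsilon(1)>1.\end{cases}$$

The term $R$ is the long-run budget per slot. The factor $\ln(e|S|)$ in $M$ is the cost of constraining $|S|$ scales together.

## IV. Population Division under Window Profiles

### A. Reporting Error

Suppose that the users independently supply unbiased estimates $Z_{i,t}$ of $f_t$ with $\mathbb E\|Z_{i,t}-f_t\|_2^2\le V_i$. Weighting them in proportion to $1/V_i$ gives
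$$\mathrm{AMSE}\le\Big(\sum_i1/V_i\Big)^{-1}.\tag{2}$$
A silent user has $V_i=\infty$.

For lower bounds, we measure how much one user can reveal per slot. Let $P$ be a product distribution on $[d]^T$ whose one-slot probabilities are all at least $1/(2d)$, and let $h>0$ be $\epsilon$-smooth. Put $q_t=\mathbb E_P[h\mid x_t]/\mathbb E_Ph$. This is the density of $x_t$, relative to $P$, under the posterior proportional to $hP$. Define the *information rate*
$$J(\epsilon)=\limsup_{T\to\infty}\ \sup_{P,h}\ \frac1T\sum_{t\le T}\operatorname{Var}_P(q_t).$$

**Lemma IV.1.** Let $J_\Sigma=\sum_iJ(\epsilon_i)$. Every private protocol satisfies $\mathrm{AMSE}\ge c\min\{1/d,\ d/J_\Sigma\}$. For every $\nu\in(0,1/2]$ it also satisfies
$$\mathrm{AMSE}\ge\frac{(d-1)^2}{dJ_\Sigma/(1-\nu)+\pi^2d^4/\nu^2}.\tag{3}$$
For budget-accounting protocols, the supremum defining $J$ may be restricted to functions $h$ as in Definition 3.

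*Proof.* See Appendix A. ∎

### B. Population Division

Suppose $R>0$, and fix $0<b\le\epsilon(1)$. The user reports once every $D=\lceil2b/R\rceil$ slots, starting at a uniformly random phase. She uses optimized unary encoding [16]. This $b$-LDP randomizer gives an unbiased estimate of the indicator vector of her value, with second moment $4de^b/(e^b-1)^2+2$. The server multiplies this estimate by $D$, and uses zero in the other slots.

A window of length $w\le D$ costs at most $b\le\epsilon(w)$. A longer window costs at most $2bw/D\le Rw\le\epsilon(w)$. So the mechanism uses budget accounting, and we may take
$$V=3\max\{1,b/R\}\Big(\frac{4de^b}{(e^b-1)^2}+2\Big).\tag{4}$$

### C. Analysis

**Theorem IV.1.** Suppose that $\epsilon_i(1)\le1$ for all $i$, and let $A_\Sigma=\sum_i\epsilon_i(1)R(\epsilon_i)$. The best AMSE of a budget-accounting protocol lies between $c\min\{1/d,\ d/A_\Sigma\}$ and $Cd/A_\Sigma$.

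*Proof.* Take $b=\epsilon(1)$ in (4). Since $R\le b\le1$, we get $V\le Cd/(bR)$. Now (2) gives the upper bound.

Under Definition 3, $q_t\in[e^{-b_t},e^{b_t}]$ and $b_t\le\epsilon(1)\le1$. Hence $\operatorname{Var}(q_t)\le(e^{b_t}-1)^2\le3\epsilon(1)b_t$. Summing over consecutive windows of length $w$ bounds the restricted information rate by $3\epsilon(1)\epsilon(w)/w$. Take the infimum over $w$ and apply Lemma IV.1. ∎

## V. Speed-Limited Randomized Response

### A. The Speed-Limited Walk

Fix a block length $N$ and a step size $a>0$. A *speed limit* is a function $\varphi:\{0,\dots,N\}\to[0,\infty]$ such that $\varphi(0)=0$ and $\varphi(w)/w^{1/4}$ is positive and nondecreasing for $w\ge1$.

Let $z$ be a string of at most $N$ numbers in $[-1,1]$. Set $F_0=0$, and let $F_t$ be the point nearest to $F_{t-1}+az_t$ that satisfies
$$|F_t-F_s|\le\varphi(t-s)\quad\text{for all }0\le s<t.\tag{5}$$
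The value $F_{t-1}$ is always feasible, because $\varphi$ is nondecreasing. Explicitly,
$$F_t=\min\Big\{\min_{s<t}\big(F_s+\varphi(t-s)\big),\ \max\Big\{\max_{s<t}\big(F_s-\varphi(t-s)\big),\ F_{t-1}+az_t\Big\}\Big\}.\tag{6}$$

Let $G(z)$ be the final position. Thus $G(z_I)$ is the result of a fresh walk on the substring $z_I$. Call a window $(s,u]$ *tight* if $|F_u-F_s|=\varphi(u-s)$.

**Lemma V.1 (Stability).**

1. $G$ is odd. In each coordinate it is nondecreasing and $a$-Lipschitz.
2. Changing $z$ inside a window of length $w$ changes $G$ by at most $2\varphi(w)$.
3. Deleting the first $p$ and the last $p'$ entries changes $G$ by at most $\varphi(p)+\varphi(p')$.
4. If $I$ is tight, then $|G(z_I)|=\varphi(|I|)$.

*Proof.* See Appendix B. ∎

Part 4 is what makes the walk tractable. A window can be tight only if its own entries are atypical, whatever happened earlier.

Fix $\tau\in(0,1/2]$, and let $g(z)$ be $G(z)$ clipped to $[-\tau,\tau]$.

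**Lemma V.2 (Correlation).** For $2^k\le N$, let $\lambda_k$ be the minimum of $\varphi(w)/(a\sqrt w)$ over $w\in[2^k,2^{k+1})$ with $w\le N$. For $\eta\in(0,1/2]$, put
$$\beta=2e^{-\tau^2/(2Na^2)}+10^4\eta^{-8}\sum_{k:\,2^k\le N}e^{-(1-\eta)^2\lambda_k^2/2}.\tag{7}$$
If $z$ is uniform on $\{\pm1\}^N$, then $\mathbb E[g(z)z_t]\ge a(1-\beta)$ for every $t$.

*Proof.* See Appendix C. ∎

### B. The Mechanism

> **Algorithm 1: SLRR** (parameters $N,a,\varphi,\tau$ and an integer gap $\Gamma\ge0$)
>
> 1. Cut time into periods of length $N+\Gamma$, at a uniformly random phase. The first $N$ slots of a period form a *block*.
> 2. For each block, draw a uniform $z\in\{\pm1\}^N$. Give its slots the signs $z$ with probability $(1+g(z))/2$, and the signs $-z$ otherwise.
> 3. Give the remaining slots independent uniform signs. Let $\sigma_t$ be the sign of slot $t$.
> 4. At slot $t$, draw a uniform $u_t\in\{\pm1\}^d$ with sum zero. Send $u_t$ and $y_t=\sigma_tu_t(x_t)$.

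Here $d$ is even. For odd $d$, we add an unused value and discard its coordinate.

Since $g$ is odd, the signs of a block have probability mass function $2^{-N}(1+g)$. The random phase gives all slots the same *bias*
$$\alpha=\mathbb E\sigma_t=\frac1{N+\Gamma}\sum_{s\le N}\mathbb E[g(z)z_s]\ \ge\ \frac{N}{N+\Gamma}\,a(1-\beta).\tag{8}$$

The server uses $Z_t=\frac1d\mathbf 1+\frac{d-1}{d\alpha}y_tu_t$. Distinct coordinates of $u_t$ have correlation $-1/(d-1)$, so $Z_t$ is unbiased for the indicator vector of $x_t$. Its variance is at most $\mathbb E\|Z_t-\mathbf 1/d\|_2^2$. We may therefore take
$$V=\frac{(d-1)^2}{d\alpha^2}\ \text{ for even }d,\qquad V=\frac d{\alpha^2}\ \text{ for any }d.\tag{9}$$

### C. Analysis

**Time Complexity Analysis.** Evaluating (6) takes $O(N^2)$ operations per block and does not involve the data. A user thus needs $O(N+d)$ amortized time per slot. The bias $\alpha$ depends only on the parameters. We treat it as known. It can be estimated offline by simulation, and the privacy of SLRR does not depend on that estimate.

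**Privacy Analysis.**

**Theorem V.1.** Suppose that every window of length $w$ meets at most $m(w)$ blocks, and that for all $w$
$$m(w)\cdot\min\Big\{\frac{2\varphi(\min\{w,N\})}{1-\tau},\ \ln3\Big\}\le\epsilon(w).\tag{10}$$
Then the mass function of $(\sigma_1,\dots,\sigma_T)$ is $\epsilon$-smooth for every $T$, and SLRR is private for $\epsilon$.

*Proof.* Fix the phase, and change the signs inside a window of length $w$. Each affected factor $1+g$ lies in $[1-\tau,1+\tau]$. By Lemma V.1(2), it moves by at most $2\varphi(\min\{w,N\})$. Its logarithm therefore moves by at most the minimum in (10). Smoothness is preserved when we sum out signs outside $[T]$ and average over the phase.

Given $(u_t)$, the replies $(y_t)$ occur exactly when $\sigma_t=y_tu_t(x_t)$ for all $t$. Changing $x$ in a window changes these required signs only in that window. ∎

**Utility Analysis.** Define the *square-root profile* by $\epsilon_{W,b}(w)=b\sqrt{w/W}$ for $w\le W$, and $\epsilon_{W,b}(w)=\infty$ for $w>W$.

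**Theorem V.2.** The parameters can be chosen to satisfy (10) with the following bias.

1. For any profile with $\kappa_0=\min\{1,R,M\}>0$, we have $\alpha^2\ge c_1\kappa_0$, where $c_1>0$ is universal.
2. For $\epsilon_{W,b}$ with $b$ fixed and $W\to\infty$, we have $\alpha^2\ge(1-o(1))\,b^2/(8W\ln\ln W)$.

*Proof.* (1) Let $A$ be a large constant. Set $N=\lceil4/\kappa_0\rceil$, $\Gamma=0$, $\tau=\eta=1/2$, $a^2=\kappa_0/A$, and
$$\varphi(w)=\tfrac18\min_{w\le v\le N}\epsilon(v)(w/v)^{1/4}\qquad(1\le w\le N).$$
This is a speed limit.

A window of length $w\le N$ meets at most two blocks, so it costs at most $8\varphi(w)\le\epsilon(w)$. A longer window meets at most $3w/N$ blocks, so it costs at most $(3\ln3)w/N\le\kappa_0w\le\epsilon(w)$. Thus (10) holds.

Let $r_j=\epsilon(2^j)^2/2^j$ for $2^j\le N$. By the definition of $M$, the $m$-th smallest $r_j$ is at least $\kappa_0\ln(em)$. For $w\in[2^k,2^{k+1})$ and $v\in[2^j,2^{j+1})$, we have $\epsilon(v)^2/\sqrt{vw}\ge\frac12r_j2^{(j-k)/2}$. Hence
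$$\lambda_k^2\ge\frac A{128\kappa_0}\min_{j\ge k}r_j2^{(j-k)/2}.$$
Also $Na^2\le5/A$. Index each $j$ by the rank $m$ of $r_j$, and write $l=j-k$. Then (7) gives
$$\beta\le2e^{-A/40}+C\sum_{m\ge1}\sum_{l\ge0}(em)^{-A2^{l/2}/1024}.$$
The right side does not depend on the profile and tends to zero as $A\to\infty$. Fix $A$ so that $\beta\le1/2$. Then (8) gives $\alpha^2\ge\kappa_0/(4A)$.

(2) Fix $\eta\in(0,1/2]$. Set $\tau=\eta$, $\Gamma=W$, $N=\lceil W/\eta\rceil$, and
$$\varphi(w)=\frac{(1-\eta)b}2\sqrt{\frac wW},\qquad a^2=\frac{(1-\eta)^4b^2}{8(1+\eta)W\ln\ln W}.$$
A window of length at most $W$ meets at most one block, so (10) holds.

Each of the $O(\ln W)$ summands in (7) equals $(\ln W)^{-1-\eta}$, and $Na^2\to0$. Therefore $\beta\to0$, and $\alpha\ge(1-o(1))a/(1+\eta)$. Since $\eta$ is arbitrary, the claim follows. ∎

## VI. Optimality

### A. Bounded Differences at Many Scales

Let $S$ be a set of at least $K$ powers of two, with largest element $N$. Let $g$ now be any function of $N$ independent finite-valued variables. Suppose that, for each $w\in S$, changing the variables inside a window of length $w$ changes $g$ by at most $\sqrt{rw}$. Let $\gamma(K)$ be the smallest constant for which these assumptions always imply
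$$\operatorname{Var}g\le\gamma(K)\,rN.$$
The range of $g$ alone gives $\gamma(K)\le1/4$.

**Lemma VI.1.** As $K\to\infty$, $\gamma(K)\le(1+o(1))/(8\ln K)$. In particular, $\gamma(K)\le C/\ln(eK)$ for all $K\ge1$.

*Proof.* See Appendix D. ∎

**Lemma VI.2.** For every finite nonempty set $S$ of powers of two,
$$J(\epsilon)\le e^{2\epsilon(\max S)}\,\gamma(|S|)\,\max_{w\in S}\frac{\epsilon(w)^2}w.\tag{11}$$
For every $w$, $J(\epsilon)\le e^{2\epsilon(w)}\epsilon(w)^2/(4w)$. Moreover, $J(\epsilon)\le C\kappa(\epsilon)$.

*Proof.* See Appendix E. ∎

### B. The Minimax Error

**Theorem VI.1 (Capacity).** For all $n$, $d$ and profiles $\epsilon_1,\dots,\epsilon_n$, with $\kappa_\Sigma=\sum_i\kappa(\epsilon_i)$,
$$c\min\Big\{\frac1d,\ \frac d{\kappa_\Sigma}\Big\}\le\mathrm{AMSE}^*\le\frac{Cd}{\kappa_\Sigma}.$$
In particular, $\mathrm{AMSE}^*=\Theta(d/\kappa_\Sigma)$ when $\kappa_\Sigma\ge d^2$. A non-interactive protocol attains the upper bound at every slot.

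*Proof.* The lower bound follows from Lemmas IV.1 and VI.2.

For the upper bound, users with zero capacity stay silent. Any other user with $\epsilon(1)\le1$ runs SLRR, and Theorem V.2(1) with (9) gives $V\le Cd/\kappa$. A user with $\epsilon(1)>1$ runs population division with $b=\ln\Lambda$. Since $2\le\Lambda\le d$, (4) gives $V\le54d/\kappa$. Apply (2). ∎

Table II evaluates Theorems IV.1 and VI.1. In each row $R=b/W$. In the first three rows the finite values $\epsilon(2^k)^2/2^k$, once sorted, grow geometrically apart from at most one term. So $M$ is of the order of the smallest of them. In the last row they are all equal, and there are $1+\lfloor\log_2W\rfloor$ of them.

**Table II. Order of the optimal error in units of $d/(nb^2)$, for $b\le1$ and large $n$.**

| Requirement of every user | Budget accounting | All protocols |
|---|---|---|
| $(W,b)$ | $W$ | $W$ |
| $(W,b)$ and $(1,b/\sqrt W)$ | $W^{3/2}$ | $W$ |
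| $b(w/W)^\theta$ for $w\le W$, fixed $\theta\in[0,1]\setminus\{\frac12\}$ | $W^{1+\theta}$ | $W^{\max\{1,2\theta\}}$ |
| $b\sqrt{w/W}$ for $w\le W$ | $W^{3/2}$ | $W\ln\ln W$ |

At the critical exponent $1/2$ we also obtain the constant.

**Theorem VI.2 (Law of the Iterated Logarithm).** Fix an even $d$ and $b>0$, and give every user the profile $\epsilon_{W,b}$. The lower and upper limits of $n\cdot\mathrm{AMSE}^*$ as $n\to\infty$ are both
$$(1+o(1))\ \frac{4(d-1)^2W}{d\,b^2}\cdot2\ln\ln W\qquad(W\to\infty).$$
Under the single requirement $(W,b)$ with $b\le1$, both limits are $e^{O(b)}\cdot4(d-1)^2W/(db^2)$, uniformly in $W$.

*Proof.* The upper bound follows from Theorem V.2(2), (9) and (2).

For the lower bound, let $S$ consist of the powers of two up to $\sqrt W$. Then $\epsilon(\max S)\le bW^{-1/4}\to0$ and $\ln|S|\sim\ln\ln W$. By (11) and Lemma VI.1,
$$J\le(1+o(1))\frac{b^2}{8W\ln\ln W}.$$
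Letting $n\to\infty$ and then $\nu\to0$ in (3) gives $\liminf n\cdot\mathrm{AMSE}^*\ge(d-1)^2/(dJ)$.

Under the single requirement, Lemma VI.2 gives $J\le e^{2b}b^2/(4W)$. To match this, run Step 4 of Algorithm 1 once every $W$ slots at a random phase, with independent signs of bias $\alpha=\tanh(b/2)$. Each report is $b$-LDP. Use the estimate $\frac1d\mathbf 1+W\frac{d-1}{d\alpha}y_tu_t$ at reporting slots and $\frac1d\mathbf 1$ at the others. It is unbiased, with $V=W(d-1)^2/(d\tanh^2(b/2))$. ∎

### C. Arbitrary Local Randomizers

Let $L(x)=\ln(e+\ln(1+x))$, and for $\rho>0$ put
$$\epsilon_\rho(w)=\sqrt{\rho w\,L\big(1/(\rho w)\big)}+\rho w.$$
This is a profile: $L$ is concave and positive, so $xL(1/x)$ is nondecreasing.

**Theorem VI.3.** Let $Q_1,Q_2,\dots$ be $b$-LDP randomizers fixed in advance, with $b\le1$, arbitrary input domains and countable output sets. There is an online randomizer that is private for $C\epsilon_{b^2}$ and whose report at slot $t$ has exactly the law $Q_t(\cdot\mid x_t)$, for every fixed stream. The statement is false if $L$ is replaced by a constant.

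Since users act independently, every statistic computed from the reports of one slot keeps its distribution.

*Proof.* We first bound the capacity terms of $\epsilon_\rho$. Clearly $R\ge\rho$, and $\epsilon_\rho(w)^2/w\ge\rho\big(L(1/(\rho w))+\rho w\big)$. Among any $K$ powers of two, one satisfies $\rho w\ge2^{(K-1)/2}$ or $\rho w\le2^{-(K-1)/2}$. In either case $L(1/(\rho w))+\rho w\ge c\ln(eK)$. Hence $M\ge c\rho$.

If $9b^2>c_1$, independent runs already cost at most $wb\le Cwb^2$. Otherwise, for a large enough $C$, Theorems V.1 and V.2(1) give $C\epsilon_{b^2}$-smooth signs with bias $\alpha\ge3b\ge e^b-e^{-b}$.

We use a variant of the one-bit reduction of Bassily and Smith [17]. At slot $t$, fix a reference input $x^\circ$ and let $r(y)=Q_t(y\mid x_t)/Q_t(y\mid x^\circ)\in[e^{-b},e^b]$. Draw $y_+$ and $y_-$ independently from $Q_t(\cdot\mid x^\circ)$. Using a fresh uniform coin, draw a sign $B_t$ with mean $(r(y_+)-r(y_-))/\alpha$. Report $y_{\sigma_tB_t}$.

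The first candidate is chosen with probability $(1+r(y_+)-r(y_-))/2$. Since $\mathbb E\,r(y_\pm)=1$, each candidate contributes density $r/2$ relative to $Q_t(\cdot\mid x^\circ)$. So the report has law $Q_t(\cdot\mid x_t)$.

Given all coins other than $\sigma$, the sign $B_t$ depends only on $x_t$, and the reports are a function of $(\sigma_tB_t)_t$. Privacy follows as in Theorem V.1.

Finally, suppose that $L$ could be replaced by a constant. Take each $Q_t$ to be binary randomized response with $b=1/\sqrt W$. We would obtain a protocol that is private for $\epsilon_{W,C}$ and has error $O(W/n)$. This contradicts Theorem VI.2. ∎

## VII. Conclusion

For minimax frequency estimation, all of a user's window requirements reduce to one number, her capacity, and capacities add across users. Population division is optimal up to constants for one requirement per user. With several requirements, budget accounting can lose a polynomial factor, and correlated coins recover it. Square-root protection of all windows costs a factor $2\ln\ln W$.

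The results are theoretical. We report no experiments, and the constants in Theorem VI.1 are not optimized. The lower bounds concern pure privacy and unrestricted $(f_t)$. They do not rule out further gains on slowly changing streams, which the adaptive methods of [2], [3] exploit.

## Appendix

### A. Proof of Lemma IV.1

Let $\xi_1,\dots,\xi_m\in\mathbb R^d$ be orthonormal vectors whose entries sum to zero. Put
$$f_t=\tfrac1d\mathbf 1+\sum_{j\le m}\theta_{tj}\xi_j,\qquad|\theta_{tj}|\le s,$$
where $s$ is small enough that every entry is at least $(1-\nu)/d$. Give the $\theta_{tj}$ independent priors with density $s^{-1}\cos^2(\pi\theta/2s)$. Given $\theta$, draw all $x_{i,t}\sim f_t$ independently, and let $P$ be the law of one stream. Since we bound a Bayes risk, we may fix the server's coins.

Let $I_{tj}$ be the Fisher information of the transcript $Y$ about $\theta_{tj}$, averaged over the prior. The van Trees inequality [18] states that every estimator of a scalar parameter has Bayes squared error at least the reciprocal of the sum of the mean Fisher information and the prior's information. It applies here because the likelihood is smooth with bounded score and the prior vanishes at $\pm s$. The prior's information is $\pi^2/s^2$. Conditioning on the other parameters and then using Jensen's inequality, we get
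$$\mathbb E\big(\langle\xi_j,\hat f_t\rangle-\theta_{tj}\big)^2\ge\frac1{I_{tj}+\pi^2/s^2}.$$

By (1), the streams are independent given $Y$, and stream $i$ has law proportional to $h_i(Y,\cdot)P$. Let $q_{it}$ be its one-slot density relative to $P$. The score of $Y$ for $\theta_{tj}$ is $\sum_iA_i$, where
$$A_i=\mathbb E\Big[\frac{\xi_j(x_{i,t})}{f_t(x_{i,t})}\ \Big|\ Y\Big]=\sum_{v\in[d]}\xi_j(v)\big(q_{it}(v)-1\big).$$
For $i\ne i'$, conditional independence gives
$$\mathbb E[A_iA_{i'}]=\mathbb E\Big[\frac{\xi_j(x_{i,t})}{f_t(x_{i,t})}\cdot\frac{\xi_j(x_{i',t})}{f_t(x_{i',t})}\Big]=0.$$
By Bessel's inequality,
$$\sum_jI_{tj}\le\sum_i\mathbb E\sum_v(q_{it}(v)-1)^2\le\frac d{1-\nu}\sum_i\mathbb E\operatorname{Var}_P(q_{it}).$$

Sum the van Trees bounds over $t$ and $j$, use the convexity of $1/x$, and let $T\to\infty$. This gives
$$\mathrm{AMSE}\ge\frac{m^2}{dJ_\Sigma/(1-\nu)+m\pi^2/s^2}.$$
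Taking $m=d-1$ and $s=\nu d^{-3/2}$ gives (3).

For the first bound, take $m=\lfloor d/2\rfloor$, $\xi_j=(e_{2j-1}-e_{2j})/\sqrt2$, $s=1/(2d)$ and $\nu=1/2$. The result is at least $(d^2/9)/(2dJ_\Sigma+2\pi^2d^3)$.

Only the functions $h_i(Y,\cdot)$ of the protocol were used, which proves the last assertion. ∎

### B. Proof of Lemma V.1

The update (6) is nondecreasing in $F_0,\dots,F_{t-1}$ and in $z_t$. Adding a constant to the whole history adds the same constant to $F_t$. As in [19], these two facts give the following property.

$(*)$ *Two histories that are within $\delta$ at every time stay within $\delta$ for as long as they receive the same inputs.*

(1) Oddness follows from the symmetry of (5), and monotonicity follows from (6). Changing $z_t$ by $\delta$ moves $F_t$ by at most $a|\delta|$. Now apply $(*)$.

(2) Let the window be $(s,s+w]$. The two walks agree up to time $s$. On the window, both stay within $\varphi(w)$ of $F_s$. Apply $(*)$ from time $s+w$.

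(3) By (5), deleting the last $p'$ entries changes $G$ by at most $\varphi(p')$. Replacing the first $p$ entries by zeros moves the history up to time $p$ by at most $\varphi(p)$. By $(*)$, it moves $G$ by at most $\varphi(p)$. After this replacement $F_0=\dots=F_p=0$, so the constraints from times $s<p$ are implied by the one from time $p$. The rest of the walk is therefore a fresh walk.

(4) Let $I=(s,u]$. By symmetry, assume $F_u-F_s=\varphi(u-s)<\infty$. The speed limit is strictly increasing on $\{0,\dots,u-s\}$. So for $s<t\le u$,
$$F_t\ge F_u-\varphi(u-t)>F_s.$$
For $s'<s$, the lower barrier in (6) satisfies
$$F_{s'}-\varphi(t-s')\le F_{s'}-\varphi(s-s')\le F_s<F_t.$$
Deleting these lower barriers from (6) therefore leaves $F_t$ unchanged. Deleting the upper barriers with $s'<s$ can only increase the right side of (6). What remains is the update of the fresh walk on $z_I$, started at $F_s$.

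By monotonicity and induction on $t$, we get $F_u-F_s\le G(z_I)$. Finally, $G(z_I)\le\varphi(|I|)$ by (5). ∎

### C. Proof of Lemma V.2

Fix $t$, and replace $z_t$ by a uniform variable on $[-1,1]$. Since $g$ is Lipschitz, the fundamental theorem of calculus shows that the original $\mathbb E[g(z)z_t]$ equals $\mathbb E[\partial g/\partial z_t]$ under the new law. This derivative is nonnegative almost everywhere. It suffices to show that it equals $a$ with probability at least $1-\beta$.

*Step 1 (the derivative).* Suppose that $|G(z)|<\tau$ and that no tight window contains $t$. For $u\ge t$, split the constraints (5) on $F_u$ into two intervals. Let $A_u$ come from the times $s\ge t$, with $A_t=\mathbb R$, and let $B_u$ come from the times $s<t$.

By assumption, $F_u$ lies in the interior of $B_u$. It is therefore the point of $A_u$ nearest to $F_{u-1}+az_u$.

Now add a small $\delta$ to $z_t$. By induction on $u$, both $F_{u-1}+az_u$ and $A_u$ shift by $a\delta$, while $B_u$ does not move. The nearest point of $A_u$ shifts by $a\delta$ and remains in $B_u$. Hence $F_u$ shifts by $a\delta$, and $\partial g/\partial z_t=a$.

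*Step 2 (one window).* McDiarmid's inequality [20] states that a function of independent variables with coordinate differences at most $c_j$ deviates from its mean by $x$ or more with probability at most $2\exp(-2x^2/\sum_jc_j^2)$. By Lemma V.1(1), $G(z_I)$ has mean zero and coordinate differences at most $2a$. So for any fixed window $I$,
$$\Pr\big[|G(z_I)|\ge x\big]\le2e^{-x^2/(2a^2|I|)}.\tag{12}$$
In particular, $\Pr[|G(z)|\ge\tau]$ is at most the first term of (7).

*Step 3 (one scale).* Suppose that a tight window $I=(s,u]$ contains $t$ and has length $w\in[2^k,2^{k+1})$. Let $\Delta=\lceil(\eta/2)^42^k\rceil$. Round $s$ up and $u$ down to multiples of $\Delta$, and call the result $I'$.

This removes at most $(\eta/2)^4w$ entries at each end, so $I'$ is nonempty. For $p\le(\eta/2)^4w$, the definition of a speed limit gives $\varphi(p)\le(\eta/2)\varphi(w)$. By parts 4 and 3 of Lemma V.1,
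$$|G(z_{I'})|\ge(1-\eta)\varphi(w)\ge(1-\eta)\lambda_ka\sqrt{|I'|}.$$

Each endpoint of $I'$ is a multiple of $\Delta$ within $2^{k+1}$ of $t$. It therefore has at most $2^{k+2}/\Delta+1\le65\eta^{-4}$ possible values. By (12) and a union bound, a tight window at this scale contains $t$ with probability at most $2\cdot65^2\eta^{-8}e^{-(1-\eta)^2\lambda_k^2/2}$. Summing over $k$ completes the proof. ∎

### D. Proof of Lemma VI.1

Scale $g$ so that $r=4$. Fix an integer $\ell\ge2$, let $Z$ be an independent standard normal variable, and put
$$p=\Pr[Z>\ell+1],\qquad q=\lceil2\log_2(8\ell/p)\rceil,\qquad H=\lceil8\ln\ell/p\rceil.$$
We show that $|S|\ge qH+1$ implies $\operatorname{Var}g\le N/\ell^2$. This means that $\gamma(K)\le1/(4\ell^2)$ for $K\ge qH+1$. Since $\ln(qH+1)=(1+o(1))\ell^2/2$, the lemma follows by taking the largest admissible $\ell$.

Choose $w_1<\dots<w_{H+1}$ in $S$ with $w_{k+1}/w_k\ge2^q\ge(8\ell/p)^2$. Let $\rho_k$ be the supremum of $\operatorname{Var}(g')/w_k$ over all functions $g'$ of $w_k$ independent finite-valued variables that obey the difference bounds at lengths $w_1,\dots,w_k$. The range bound gives $\rho_1\le1$.

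*Step 1 (martingale decomposition).* Let $g'$ be a function of $mw_k$ variables that obeys these $k$ bounds. Reveal its variables in $m$ consecutive groups of $w_k$. Given the past, each increment of the Doob martingale is a centered function of one group. It obeys the same bounds, because averaging preserves them. So it has conditional variance at most $\rho_kw_k$ and absolute value at most $2\sqrt{w_k}$.

It follows that $\operatorname{Var}g'\le\rho_kmw_k$. In particular, $\rho_{k+1}\le\rho_k$ and $\operatorname{Var}g\le\rho_{H+1}N$.

*Step 2 (loss at one scale).* We claim that $\rho_k>\ell^{-2}$ implies $\rho_{k+1}\le(1-p/4)\rho_k$.

Let $g'$ be admissible for $\rho_{k+1}$, and let $m=w_{k+1}/w_k$. Let $X_0=0,X_1,\dots,X_m$ be the martingale of Step 1 for $(g'-\mathbb Eg')/\sqrt{\rho_kw_{k+1}}$. Its increments $D_j$ have conditional variances $v_j\le1/m$ and satisfy $|D_j|\le2\ell/\sqrt m$.

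The range of $X_m$ has length at most $2/\sqrt{\rho_k}<2\ell$. After replacing $g'$ by $-g'$ if necessary, we have $X_m\le\ell$. Hence $X_j\le\ell$ for every $j$.

Define
$$\psi_j(x)=\mathbb E\big(x+\sqrt{1-j/m}\,Z-\ell\big)_+^3.$$
Then $\psi_0(0)\ge p$, $\psi_m(X_m)=0$, and $\psi_{j-1}(x)=\mathbb E\,\psi_j(x+Z/\sqrt m)$. The function $\psi_j''$ is $6$-Lipschitz, so the second-order Taylor remainder for a displacement $y$ is at most $|y|^3$. For $x\le\ell$, we also have $0\le\psi_j''(x)\le6\,\mathbb EZ_+<4$.

Telescope, and expand each term at $X_{j-1}$. The first-order terms have mean zero, so
$$\begin{aligned}p&\le\sum_{j=1}^m\mathbb E\big[\psi_j(X_{j-1}+Z/\sqrt m)-\psi_j(X_{j-1}+D_j)\big]\\&\le\sum_{j=1}^m\mathbb E\Big[\tfrac12\psi_j''(X_{j-1})\big(\tfrac1m-v_j\big)+\frac{|Z|^3}{m^{3/2}}+|D_j|^3\Big]\\&\le2\big(1-\mathbb EX_m^2\big)+\frac{2+2\ell}{\sqrt m}.\end{aligned}$$
The last term is at most $4\ell/\sqrt m\le p/2$. Thus $\mathbb EX_m^2\le1-p/4$, which proves the claim.

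*Step 3 (accumulation).* Suppose that $\rho_{H+1}>\ell^{-2}$. Then Step 2 applies for every $k\le H$, and $\rho_{H+1}\le e^{-pH/4}\le\ell^{-2}$. This is a contradiction. Hence $\operatorname{Var}g\le N/\ell^2$. ∎

### E. Proof of Lemma VI.2

Fix $N$ with $\epsilon(N)<\infty$, and cut $[T]$ into windows of length $N$. Since $q_t\le2d$ and $\mathbb Eq_t=1$, the leftover slots contribute at most $2dN$ and do not affect $J$.

For one window $I$, let $g=\mathbb E_P[h\mid x_I]/\mathbb E_Ph$. This function is $\epsilon$-smooth and has mean one, so $g\le e^{\epsilon(N)}$. For $t\in I$ we have $q_t=\mathbb E[g\mid x_t]$.

*Step 1 (variance bounds).* The functions $q_t-1$ are the projections of $g-1$ onto mutually orthogonal subspaces. Hence $\sum_{t\in I}\operatorname{Var}q_t\le\operatorname{Var}g$. Changing a window of length $w$ changes $g$ by at most $e^{\epsilon(N)}\epsilon(w)$.

With $N=\max S$, the definition of $\gamma$ gives (11). For arbitrary $N$, the range bound gives $J\le e^{2\epsilon(N)}\epsilon(N)^2/(4N)$.

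*Step 2 (entropy bound).* Let $B=e$ if $\epsilon(1)\le1$, and $B=2\Lambda$ otherwise. Then $B\ge e$ and $q_t\le\min\{e^{\epsilon(1)},2d\}\le B$. In particular, $J\le B$.

For $0<q\le B$,
$$q\ln q-q+1=(q-1)^2\int_0^1\frac{1-s}{1+s(q-1)}\,ds\ \ge\ (q-1)^2\,\frac{B\ln B-B+1}{(B-1)^2}\ \ge\ (q-1)^2\,\frac{\ln B}{eB}.$$
The first inequality holds because the integral decreases in $q$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_{t\in I}\mathbb E[q_t\ln q_t]\le\mathbb E[g\ln g]\le\epsilon(N).$$
Taking the infimum over $N$ gives $J\le eBR/\ln B$.

This proves $J\le C\kappa$ when $\epsilon(1)>1$. When $\epsilon(1)\le1$, it proves $J\le e^2R$.

*Step 3 (the term $M$).* Let $\epsilon(1)\le1$. Take a set $S$ of $K$ powers of two with $r=\max_{w\in S}\epsilon(w)^2/w<\infty$.

Suppose first that at least $K/2$ of its elements satisfy $\epsilon(w)\le1$. Applying (11) and Lemma VI.1 to these elements gives $J\le Cr/\ln(eK)$.

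Otherwise, more than $K/2$ elements satisfy $rw\ge\epsilon(w)^2>1$. The largest of them has $rw\ge2^{K/2-1}$. For this $w$,
$$J\le e^2R\le e^2\,\frac{\epsilon(w)}w\le\frac{e^2r}{\sqrt{rw}}\le e^2\,2^{1/2-K/4}\,r\le\frac{Cr}{\ln(eK)}.$$

Taking the infimum over $S$ gives $J\le CM$. Together with Step 2, this gives $J\le C\min\{R,M\}=C\kappa$. ∎
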